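\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathop{\rm supp}}
\newcommand{\len}{\mathop{\rm len}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{Linear-Size $\ell_1$-Sparsifiers in Polynomial Time\\ from Inseparable Pieces of Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of $x \mapsto \|Ax\|_1$, for a matrix $A$ with $n$ columns, by a few reweighted rows of $A$. Reis and Rothvoss recently proved that $O(n/\varepsilon^2)$ rows suffice for relative error $\varepsilon$, but their construction takes exponential time, and the known polynomial-time methods keep $O(n \log n/\varepsilon^2)$ rows. We give a randomized polynomial-time algorithm which keeps $O(n \log(2/\varepsilon)/\varepsilon^2)$ rows, and which applies to $\|Ax\|_p^p$ for every fixed $p \in (0,2)$. We expand the function along level sets and split each level set into inseparable pieces. The simple pieces can be listed and controlled explicitly, while all the others are controlled by randomness. The argument is combinatorial and does not rely on the existence theorem.
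\end{abstract}

\section{Introduction}

Sums of absolute values of linear forms occur throughout statistics and geometry: as robust losses, as regularizers such as the total variation, and as support functions of zonotopes. It is natural to ask how many terms are really needed. Given $A \in \rb^{m \times n}$ with rows $a_1,\dots,a_m$ and an exponent $p>0$, an \emph{$\varepsilon$-sparsifier} is a vector $w \in \rb_+^m$ such that
\begin{equation}
\label{eq:sparsifier}
\forall x \in \rb^n, \quad (1-\varepsilon) \|Ax\|_p^p \leqslant \sum_{i=1}^m w_i |a_i^\top x|^p \leqslant (1+\varepsilon)\|Ax\|_p^p ,
\end{equation}
and its \emph{size} is its number of non-zero components.

For $p=2$, size $O(n/\varepsilon^2)$ is achieved in polynomial time~\cite{bss}. For $p=1$, a line of work~\cite{schechtman,blm} led to Talagrand's bound $O(n \log n/\varepsilon^2)$~\cite{talagrand90}, which is attained by efficient sampling algorithms~\cite{cohenpeng}. For other exponents in $(0,2)$ and fixed $\varepsilon$, the classical bound is $O(n \log n (\log\log n)^2)$~\cite{talagrand95,zvavitch}. In 2026, Reis and Rothvoss~\cite{rr} removed the logarithm for $p=1$ by a volume argument. They obtain the weights in time exponential in $m$, and leave open whether polynomial time is possible. The difficulty is that their procedure optimizes over the set of all valid weights, whereas comparing two such norms is coNP-complete~\cite{ka}. In this paper, we show that linear size can be reached in polynomial time.

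Our argument has a parallel in Bach's analysis of regularizers built from symmetric submodular functions~\cite{bach}. Such a regularizer is an integral over the \emph{level sets} of its argument, and the extreme points of its unit ball come only from \emph{inseparable} sets. For the total variation on a graph, these are connected sets, of which there are few when degrees are bounded. A general matrix comes with neither a graph nor a submodular function. We show that both steps nevertheless have quantitative analogues.

Our contributions are as follows:
\begin{itemize}
\item[$-$] In \mysec{pieces}, we define vectors called \emph{pieces}, which take over the role of inseparable sets. Each piece has a cost, and there are at most $256^c$ pieces of cost $c$ through a given row. We prove that the vector $(|a_i^\top x|^p)_i$ expands, level set by level set, into pieces of small total cost. Some examples are given in \mysec{examples}.
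\item[$-$] In \mysec{algorithm}, we derive an algorithm which lists the pieces of logarithmic cost and deletes a constant fraction of the rows by solving one convex quadratic program.
\item[$-$] In \mysec{theory}, we conclude that $\varepsilon$-sparsifiers of size $O(n \log(2/\varepsilon)/\varepsilon^2)$ can be found in polynomial time for every fixed $p \in (0,2)$.
\end{itemize}

\paragraph{Notation.}
Let $V=\{1,\dots,N\}$. For $v \in \rb^N$, $\supp v$ is its support, $|v|^p$ is the vector with components $|v_e|^p$, and $\{|v| \geqslant \eta\}$ is the level set $\{e \in V,\ |v_e| \geqslant \eta\}$. The vector $T_\eta(v)$ is equal to $v$ on this level set and to zero elsewhere, and $1_e$ is the indicator vector of $e \in V$. We set $\len(t) = \lceil \log_2 (2+t) \rceil$. The symbol $C_p$ denotes constants that depend only on $p$ and may change from line to line.

\section{Review of Level Sets and Partial Colorings}
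\label{sec:review}

We first recall the results related to our construction, and then the ones used in the proofs.

\textbf{Level sets and inseparable sets.}
The Lov\'asz extension of a symmetric submodular function $F$ with $F(\varnothing)=0$ is $f(x) = \int_\rb F(\{x \geqslant \eta\})\, d\eta$. A set is inseparable if it has no non-trivial bipartition over which $F$ is additive. When $F$ is positive on all non-trivial sets, the extreme points of $\{f \leqslant 1\}$ are, modulo constant vectors, multiples of indicator vectors of inseparable sets~\cite[Prop.~2]{bach}. For cuts in a graph, two weightings of the edges thus need only be compared on connected sets. Bilu and Linial~\cite{bl} exploited the small number of connected sets to sign the edges of bounded-degree graphs, and noticed that only those of logarithmic size require explicit treatment. We borrow this observation.

\textbf{Gaussian inequalities.}
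Let $g$ be a standard Gaussian vector in $\rb^k$ and $\gamma_k$ its distribution. The $\gamma_k$-measure of an intersection of symmetric slabs is at least the product of their measures~\cite{sidak}. If $\varphi$ is $1$-Lipschitz, then $\mathbb{P}(|\varphi(g) - \E \varphi(g)| > t) \leqslant 2 \exp(-t^2/2)$~\cite[Theorem~5.6]{concentration}.

\textbf{Partial colorings.}
We use the following theorem of Rothvoss~\cite{rothvoss}, which extends~\cite{lm}. There are absolute constants $\alpha,\beta,k_0>0$ with the following property. If $k \geqslant k_0$ and $\mathcal{K} \subset \rb^k$ is a symmetric convex body with $\gamma_k(\mathcal{K}) \geqslant \exp(-\beta k)$, then, with probability at least $1/2$, the Euclidean projection $\xi$ of $g$ onto $\mathcal{K} \cap [-1,1]^k$ has at least $\alpha k$ components in $\{-1,1\}$.

The map $g \mapsto \xi$ is odd and $1$-Lipschitz. Hence, for every fixed $u \in \rb^k$,
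\begin{equation}
\label{eq:subgaussian}
\mathbb{P}\big( |\xi^\top u| > t \|u\|_2 \big) \leqslant 2 \exp(-t^2/2).
\end{equation}
This gives control over constraints which are not part of the description of $\mathcal{K}$.

\section{Pieces and their Properties}
\label{sec:pieces}

In this section, $\Pi \in \rb^{N \times N}$ is an orthogonal projection matrix, so that each of its rows and columns has $\ell_2$-norm at most one. For each $e \in V$, we rank the indices $f \in V$ by decreasing value of $|\Pi_{ef}|$, breaking ties in a fixed way. For an integer $R \geqslant 1$, the \emph{neighborhood} $\mathcal{N}_R(e)$ is the set of indices $f$ of rank at most $R$ such that $|\Pi_{ef}| \geqslant 1/R$. It has at most $R$ elements, and each $f$ belongs to $\mathcal{N}_R(e)$ for at most $R^2$ indices $e$.

\textbf{Definition.}
A \emph{piece} is a pair $(v,c)$ of a non-zero vector $v \in \rb^N$ and a positive integer $c$, its \emph{cost}, obtained by finitely many applications of the following rules (zero vectors are always discarded):
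\begin{itemize}
\item[(a)] \emph{Singletons}: $(1_e,1)$ is a piece for all $e \in V$.
\item[(b)] \emph{Componentwise maps}: if $(v,c)$ is a piece, then $-v$, $2v$, $v/2$, $T_1(v)$ and $|v|^p$ are pieces of cost $c+1$.
\item[(c)] \emph{Thresholded projections}: if $(v,c)$ is a piece, then $T_1(\Pi v)$ is a piece of cost $c + \len(\|v\|_1)$.
\item[(d)] \emph{Connected sums}: if $(v_1,c_1),\dots,(v_t,c_t)$, $t \geqslant 2$, are pieces whose supports have a connected intersection graph, then $\sum_i v_i$ is a piece of cost $\sum_i c_i + t \len\big(\frac{1}{t}\sum_i |\supp v_i|\big)$.
\item[(e)] \emph{Stars}: if $(v_1,c_1),\dots,(v_t,c_t)$, $t \geqslant 2$, are pieces with disjoint supports which all meet $\mathcal{N}_{2^b t}(e)$, for some $e \in V$ and some integer $b \geqslant 1$, then $\sum_i v_i$ is a piece of cost $\sum_i \big( c_i + b + \len(|\supp v_i|) \big)$.
\end{itemize}
Rules (d) and (e) are our substitute for inseparability: pieces may be added only when they overlap, or when they fill a sizeable part of a common neighborhood. By rule (b), multiplying a piece by $\pm 2^k$ or applying $T_{2^k}$ increases its cost by $O(|k|+1)$.

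The first proposition shows that pieces can be counted like connected sets in a graph of bounded degree (all proofs are in the appendix).

\begin{proposition}[Counting pieces]
\label{prop:count}
For all $e \in V$ and $c \geqslant 1$, at most $256^c$ pieces of cost $c$ have $e$ in their support. All pieces of cost at most $c$ can be listed with $N^{O(1)} 2^{O(c)}$ operations.
\end{proposition}

\textbf{Decompositions.}
For real numbers $s,L \geqslant 0$, an \emph{$(s,L)$-decomposition} of $z \in \rb^N$ expresses $z$ as a sum of at most $s$ pieces with \emph{disjoint} supports and total cost at most $L$. Our main technical result is that such decompositions survive multiplication by $\Pi$, up to a bounded error in each component.

\begin{proposition}[Stability under projection]
\label{prop:projection}
There is an absolute constant $C_0 \geqslant 1$ with the following property. Assume that $z$ has an $(s,L)$-decomposition and that, for an integer $a \geqslant 3$,
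\begin{eqnarray}
\label{eq:tail}
\sum_{e \in \supp z} \min\big\{1, (1+|z_e|)\, 2^{-a(r+1)}\big\} & \leqslant & 4^{-r} s \quad \mbox{for all integers } r \geqslant 0, \\
\label{eq:flat}
\sum_{e \in V} \min\{1, (\Pi z)_e^2\} & \leqslant & 2^a s .
\end{eqnarray}
Then there is a vector $h$ with a $(C_0 s, C_0(L+as))$-decomposition such that $\|h - \Pi z\|_\infty \leqslant 6$ and $\supp h \subset \{|\Pi z| \geqslant 2\}$.
\end{proposition}

No bound in this statement depends on $N$, although a component of $\Pi z$ may receive small contributions from all the pieces of $z$. The proof is agglomerative. If many pieces crowd the neighborhood of an index, they are merged into a star. The remaining pieces are so spread out that deleting half of them at random, and doubling the others, barely changes their long-range effect. In both cases the number of pieces is halved, which pays for larger neighborhoods in the next round.

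Applying Prop.~\ref{prop:projection} to successive level sets leads to the expansion that we need.

\begin{proposition}[Expansion along level sets]
\label{prop:expansion}
Let $p \in (0,2)$, and assume that $\Pi_{ee} \leqslant 1/D$ for all $e \in V$, where $D \geqslant 2$ is a power of two. For every $y$ in the range of $\Pi$, there are pieces $(v_k,c_k)$ and numbers $\theta_k \geqslant 0$ such that
$$
|y|^p = \sum_k \theta_k v_k \quad \mbox{ and } \quad
\sum_k \theta_k \sqrt{c_k}\, \|v_k\|_2 \leqslant C_p \sqrt{\frac{\log D}{D}}\, \|y\|_p^p .
$$
\end{proposition}

Thus, a linear form which is small on all pieces is small on $|y|^p$, simultaneously for all $y$. The expansion itself is never computed by the algorithm.

\section{Examples of Pieces}
\label{sec:examples}

The following examples illustrate the definition; they are not used in the proofs.

\textbf{Repeated rows.}
Let $A$ consist of $D$ copies of each row of the identity matrix. Then $\Pi$ is block-diagonal with $n$ blocks, and every piece lies within a single block. With independent signs on the rows and $D$ fixed, some block is entirely deleted when $n$ is large. This is the reason for the factor $\log n$ in independent sampling. The offending blocks are pieces of cost $O(\log D)$, which our algorithm constrains explicitly.

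\textbf{Flat projections.}
If $|\Pi_{ef}| \geqslant 1/N$ for all $e,f$, then $\mathcal{N}_R(e) = V$ for $R \geqslant N$. Any $t \geqslant \max\{2,N/D\}$ distinct singletons then form a star of cost $O(t \log D)$. Since the members of a star are not ordered, each of them costs $O(\log D)$ instead of $\log N$.

\textbf{Total variation.}
If $A$ is the incidence matrix of a graph, then $\Pi$ is the transfer current matrix of the corresponding electrical network. It is typically dense even when the graph is sparse. Defining inseparability through the non-zero entries of $\Pi$ would therefore be useless, and this is why Prop.~\ref{prop:projection} has to deal with long-range effects.

\section{Sparsification Algorithm}
\label{sec:algorithm}

We now describe one \emph{pass} of the algorithm, for a matrix with $m \geqslant \max\{2n,2k_0\}$ rows. Let $D$ be the largest power of two with $D \leqslant m/n$, and let $\kappa = 1+2^{2/p}$. We count as operations arithmetic and comparisons on real numbers, evaluations of powers, draws of Gaussian variables, and solutions of explicit convex quadratic programs of polynomial size. For $p=1$ and rational data, the running time is also polynomial in the bit model (see Appendix~\ref{app:theorem}).

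\textbf{Splitting rows.}
The assumption of Prop.~\ref{prop:expansion} is enforced by a one-sided version of Lewis's change of density~\cite{lewis,cohenpeng}.

\begin{proposition}[Small leverage scores]
\label{prop:split}
One can find in polynomial time positive integers $d_1,\dots,d_m$ with $N = \sum_i d_i \leqslant \kappa m$ and the following property. Let $\tilde{A} \in \rb^{N \times n}$ consist of $d_i$ copies of $d_i^{-1/p} a_i$ for each $i$. Then the orthogonal projection $\Pi$ onto the range of $\tilde{A}$ satisfies $\Pi_{ee} \leqslant 1/D$ for all $e$.
\end{proposition}

We have $\|\tilde{A}x\|_p = \|Ax\|_p$ for all $x$, and the set $I = \{i,\ d_i \leqslant 2\kappa\}$ has at least $m/2$ elements. For $v \in \rb^N$, let $\bar{v} \in \rb^I$ be obtained by summing the components of $v$ over the copies of each $i \in I$. Then $\|\bar{v}\|_2 \leqslant \sqrt{2\kappa}\, \|v\|_2$.

\textbf{Listing pieces.}
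Given $\delta \in (0,1)$, we list all pieces of cost at most $c_\ast = \lceil \log_2(2N/\delta) \rceil$. By Prop.~\ref{prop:count}, this takes time polynomial in $m/\delta$. For a large enough constant $\lambda$ depending only on $p$, we form the polytope
$$
\mathcal{K} = \big\{ \xi \in \rb^I, \ |\xi^\top \bar{v}| \leqslant \lambda \sqrt{c}\, \|\bar{v}\|_2 \mbox{ for all pieces } (v,c) \mbox{ with } c \leqslant c_\ast \big\}.
$$

\textbf{Reweighting.}
We compute the projection $\xi$ of a standard Gaussian vector onto $\mathcal{K} \cap [-1,1]^I$, and extend it by zero outside $I$. The new weights $w$ are either $(1+\xi_i)_i$ or $(1-\xi_i)_i$, whichever has more zeros.

\begin{proposition}[One pass]
\label{prop:pass}
With probability at least $1/2$, the vector $w$ has at least $\alpha m/4$ zeros. With probability at least $1-\delta$, it satisfies \eq{sparsifier} with $\varepsilon = C_p \sqrt{(n/m) \log(m/n)}$.
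\end{proposition}

The full algorithm repeats such passes. A pass with fewer than $\alpha m/4$ zeros is ignored. Otherwise, each $a_i$ is replaced by $w_i^{1/p} a_i$ and the rows of weight zero are removed.

\section{Sparsification Guarantees}
\label{sec:theory}

The errors of successive passes grow geometrically, so that the last ones dominate. This gives our main result.

\begin{theorem}[Linear size in polynomial time]
\label{theo:main}
Fix $p \in (0,2)$. There is a randomized algorithm which, given $A \in \rb^{m \times n}$ and $\varepsilon,\delta \in (0,1)$, runs in time polynomial in $m$, $n$ and $1/\delta$, and with probability at least $1-\delta$ returns an $\varepsilon$-sparsifier of size at most
$$
C_p \, \frac{n \log(2/\varepsilon)}{\varepsilon^2}.
$$
\end{theorem}

A few comments are in order:
\begin{itemize}
\item[--] For fixed $\varepsilon$, the size is $O(n)$, which is optimal since the rank must be preserved. For $p=1$, the bound improves on the polynomial-time bound $O(n \log n/\varepsilon^2)$ whenever $1/\varepsilon = n^{o(1)}$. The exponent of the running time does not depend on $\varepsilon$.
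\item[--] For $p=1$, the size exceeds the existence bound of~\cite{rr} by the factor $\log(2/\varepsilon)$. We do not remove this factor, which comes from the term $\log D$ in Prop.~\ref{prop:expansion}.
\item[--] The algorithm does not certify its output: pieces of large cost are controlled by \eq{subgaussian} and are never examined. This is how the hardness result of~\cite{ka} is avoided.
\item[--] The polynomial has a large degree, which we have not tried to optimize.
\end{itemize}

\textbf{Zonotopes and embeddings.}
For $p=1$, Theorem~\ref{theo:main} approximates any zonotope in $\rb^n$, given by its generators, by one with $O(n \log(2/\varepsilon)/\varepsilon^2)$ generators. More generally, it embeds any $n$-dimensional subspace of $\ell_p^m$ into $\ell_p^{O(n)}$ in polynomial time, with any fixed distortion larger than one.

\textbf{Losses and regularizers.}
Appending a response vector to $A$ as an extra column gives coresets of linear size for least absolute deviation regression. Taking for $A$ a weighted incidence matrix gives linear-size sparsifiers for the graph energies $\sum_{j,k} d(j,k)|x_j-x_k|^p$.

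\section{Conclusion}

We have shown that level sets and inseparability, which describe regularizers based on submodular functions, have counterparts for arbitrary sums of powers of linear forms, and that they lead to linear-size sparsifiers in polynomial time. Three questions remain: whether the factor $\log(2/\varepsilon)$ can be removed, whether the algorithm can be made fast or deterministic, and whether a similar family of pieces exists for general sums of norms~\cite{jlls}, in particular for Lov\'asz extensions of arbitrary symmetric submodular functions.

\appendix

\section{Proof of Proposition~\ref{prop:count}}

\begin{proof}
The induction is of the kind used for cluster expansions~\cite{kp}. Let $q=1/256$, and give weight $q^c$ to a piece of cost $c$. Say that a piece \emph{contains} $e$ if $e$ is in its support. We show by induction on $k$ that, for all $e$, the pieces of cost at most $k$ containing $e$ have total weight at most one. This implies the first claim.

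The case $k=0$ is trivial. Each rule produces a cost strictly larger than that of each of its inputs, so the induction hypothesis applies to the inputs. We bound the weight according to the last rule applied.

\emph{Rules (a) and (b).} Componentwise maps do not enlarge supports, so these rules contribute at most $q+5q$.

\emph{Rule (c).} Let $b = \len(\|v\|_1)$. If $|(\Pi v)_e| \geqslant 1$, then some $f \in \supp v$ has $|\Pi_{ef}| \geqslant 1/\|v\|_1 \geqslant 2^{-b}$. There are at most $4^b$ such indices $f$ in $V$. The contribution is at most $\sum_{b \geqslant 1} (4q)^b = 1/63$.

\emph{Rule (d).} Fix $t$ and $b = \len\big(\frac1t \sum_i |\supp v_i|\big)$, so that $\sum_i |\supp v_i| \leqslant 2^b t$. We order the inputs as follows. Let $v_1$ be an input containing $e$, and write its support in a list, in increasing order. Scan the list from left to right. At each position, take all unused inputs containing the current index, and append their supports to the list one after the other. By connectivity, all inputs are eventually taken.

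The positions at which $v_2,\dots,v_t$ are taken form a non-decreasing sequence in $\{1,\dots,2^b t\}$. There are at most $\binom{2^b t+t}{t} \leqslant (5 \cdot 2^b)^t$ such sequences. Given the sequence and $v_1,\dots,v_{i-1}$, the piece $v_i$ contains a known index, so its possible values have total weight at most one. The contribution is thus at most $\sum_{t \geqslant 2} \sum_{b \geqslant 1} \big(5 (2q)^b\big)^t$.

\emph{Rule (e).} Fix $t$ and $b$. Let $v_1$ be the input containing $e$, let $e'$ be the center of the star, and choose $f_i \in \supp v_i \cap \mathcal{N}_{2^b t}(e')$ for each $i$. These indices are distinct. Given $v_1$, there are $|\supp v_1|$ choices for $f_1$, which is compensated by the factor $q^{\len(|\supp v_1|)}$ in the weight. There are then at most $(2^b t)^2 \leqslant (4 \cdot 2^b)^t$ choices for $e'$, and at most $\binom{2^b t}{t-1} \leqslant \binom{2^b t}{t} \leqslant (3 \cdot 2^b)^t$ choices for the set $\{f_2,\dots,f_t\}$. Each of $v_2,\dots,v_t$ now contains a known index. The contribution is at most $\sum_{t \geqslant 2} \sum_{b \geqslant 1} \big(12 (4q)^b\big)^t$.

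Each of the last two sums is less than $1/20$, so the total is less than one. This completes the induction.

To list the pieces of cost $c$ from those of smaller cost, we run through the choices above for each $e$, abandon a branch as soon as its accumulated cost exceeds $c$, and discard the results which do not obey the rules. The same weight bounds apply to partial choices. Hence $N 2^{O(c)}$ branches are visited, and each requires a number of operations polynomial in $N$ and $c$.
\end{proof}

\section{Proof of Proposition~\ref{prop:projection}}

We need two lemmas. The first turns a sum of overlapping pieces into a decomposition.

\begin{lemma}[Sums of pieces]
\label{lemma:sum}
Consider at most $s$ pieces with total cost at most $L$, whose support sizes add up to at most $2^b s$, where $b \geqslant 0$. Their sum has an $(s, L+(b+3)s)$-decomposition.
\end{lemma}
\begin{proof}
Apply rule (d) to each connected component of the intersection graph which has at least two members. The resulting pieces have disjoint supports. Since $\len(u) \leqslant b+2+2^{-b}u$ for all $u \geqslant 0$, a component with $t$ members and total support size $M$ adds at most $(b+2)t+2^{-b}M$ to the cost. Summing over components gives the result.
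\end{proof}

The second lemma shows that, in the absence of stars, at most one piece has a significant effect on a given component.

\begin{lemma}[Isolated pieces]
\label{lemma:isolated}
Let $Q \geqslant 1$ be an integer, and let $\mathcal{I}$ be a family of non-zero vectors with disjoint supports and $\ell_1$-norms at most $\Lambda$. Let $e \in V$, and assume that there is no $t \geqslant 2$ for which $t$ of the supports meet $\mathcal{N}_{Qt}(e)$. Then, for all $\eta>0$,
$$
\sum_{v \in \mathcal{I}} \min\{\eta^2, (\Pi v)_e^2\} \leqslant \eta^2 + 2\Lambda^2/Q .
$$
\end{lemma}
\begin{proof}
In each support, select the index of smallest rank with respect to $e$. Number the vectors $v_1,v_2,\dots$ so that the selected indices $f_1,f_2,\dots$ have increasing ranks. Then $|(\Pi v_t)_e| \leqslant \Lambda |\Pi_{e f_t}|$.

For $t \geqslant 2$, we have $f_t \notin \mathcal{N}_{Qt}(e)$, since otherwise $f_1,\dots,f_t$ would all belong to this set. Thus either $|\Pi_{e f_t}| < 1/(Qt)$, or $f_t$ has rank larger than $Qt$. In the second case, $\Pi_{e f_t}^2$ is at most the average of $\Pi_{ef}^2$ over the $Q$ indices $f$ with ranks in $(Q(t-1),Qt]$. These groups of indices are disjoint, and therefore
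$$
\sum_{t \geqslant 2} \Pi_{e f_t}^2 \leqslant \sum_{t \geqslant 2} \frac{1}{Q^2t^2} + \frac{1}{Q} \sum_{f \in V} \Pi_{ef}^2 \leqslant \frac{2}{Q}.
$$
Finally, the term corresponding to $v_1$ is at most $\eta^2$.
\end{proof}

We can now prove Prop.~\ref{prop:projection}. All implicit constants below are absolute.

\begin{proof}
For $r \geqslant 0$, let $\Lambda_r = 2^{a(r+1)}$ and $\tau_r = 8^{-r}$. Since $a \geqslant 3$, we have $\tau_r \geqslant 8/\Lambda_r$.

\textbf{Step 1: agglomeration and subsampling.}
We construct random families $\mathcal{F}_r$ of pieces with disjoint supports, starting from the given decomposition $\mathcal{F}_0$ of $z$. In round $r$, call $v \in \mathcal{F}_r$ \emph{small} if $|\supp v| + \|v\|_1 \leqslant \Lambda_r$, and \emph{large} otherwise. The family $\mathcal{F}_{r+1}$ is formed as follows:
\begin{itemize}
\item[--] Large pieces are put into $\mathcal{F}_{r+1}$ unchanged.
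\item[--] While there are $e \in V$, $t \geqslant 2$ and $t$ unused small pieces of $\mathcal{F}_r$ whose supports meet $\mathcal{N}_{\Lambda_r^{10} t}(e)$, we mark them as used and put their sum into $\mathcal{F}_{r+1}$, using rule (e) with $b=10a(r+1)$.
\item[--] Let $\mathcal{I}_r$ be the set of small pieces left unused. For each $v \in \mathcal{I}_r$, we draw an independent uniform sign $\sigma_v$. If $\sigma_v=1$, we put $2v$ into $\mathcal{F}_{r+1}$. Otherwise, $v$ is \emph{deleted}.
\end{itemize}
The last operation is a form of Maurey's empirical method~\cite{pisier}. Let $z^r$ be the sum of the pieces of $\mathcal{F}_r$, so that $z^0=z$ and $z^{r+1}-z^r = \sum_{v \in \mathcal{I}_r} \sigma_v v$. Since $|\mathcal{F}_r| \leqslant s$ and supports are disjoint,
\begin{equation}
\label{eq:drift}
\|z^r - z\|_2 \leqslant \sum_{r'<r} \Lambda_{r'} \sqrt{s} \leqslant \Lambda_r \sqrt{s}.
\end{equation}

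Let $W_r(z)$ denote the left-hand side of \eq{tail}. Every large piece of $\mathcal{F}_r$ contributes at least one to $W_r(z^r)$. Moreover, doubling or deleting a component with equal probabilities does not increase $W_r$ in expectation. The expected number of large pieces in round $r$ is thus at most $W_r(z) \leqslant 4^{-r}s$. This gives $\E|\mathcal{F}_{r+1}| \leqslant \frac12 \E|\mathcal{F}_r| + 4^{-r}s$, and hence
\begin{equation}
\label{eq:decay}
\E |\mathcal{F}_r| \leqslant 5 \cdot 2^{-r} s .
\end{equation}

Merging and doubling in round $r$ add $O(a(r+1))|\mathcal{F}_r|$ to the total cost of the family. By \eq{decay}, the expected cost added over all rounds is $O(as)$. The total cost of all deleted pieces is at most $L$ plus the added cost. Given the past, each piece of $\mathcal{I}_r$ is deleted with probability $1/2$. Writing $c(v)$ for the cost of $v$, we obtain
\begin{equation}
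\label{eq:cost}
\E \sum_{r \geqslant 0} \sum_{v \in \mathcal{I}_r} c(v) \leqslant 2L + O(as).
\end{equation}

\textbf{Step 2: the effect of one round.}
Let $\eta_r = \Lambda_r^{-4}$. For $v \in \mathcal{I}_r$, write $\Pi v = T_{\eta_r}(\Pi v) + u^v$. Then
$$
\Pi z^r - \Pi z^{r+1} = - \sum_{v \in \mathcal{I}_r} \sigma_v T_{\eta_r}(\Pi v) + X^r,
\quad \mbox{ with } \quad X^r = -\sum_{v \in \mathcal{I}_r} \sigma_v u^v .
$$
Condition on everything before the signs of round $r$, and let $\nu_e = \sum_{v \in \mathcal{I}_r} (u^v_e)^2$ be the variance of $X^r_e$. Lemma~\ref{lemma:isolated} with $Q=\Lambda_r^{10}$ gives $\nu_e \leqslant 3\Lambda_r^{-8}$ for all $e$. Moreover, $\sum_e \nu_e \leqslant \sum_{v \in \mathcal{I}_r} \|v\|_2^2 \leqslant \Lambda_r^2 |\mathcal{I}_r|$. The fourth moment of a sum with independent signs is at most three times its squared variance, so that, conditionally,
$$
\E \|X^r\|_4^4 \leqslant 3 \sum_{e \in V} \nu_e^2 \leqslant 9 \Lambda_r^{-6} |\mathcal{I}_r| \leqslant \tau_r^4 |\mathcal{I}_r| .
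$$

Round each component of $X^r$ towards zero to a multiple of $\tau_r$. The result $\tilde{X}^r$ is a sum of $\sum_e \lfloor |X^r_e|/\tau_r \rfloor \leqslant \tau_r^{-4}\|X^r\|_4^4$ pieces of the form $\pm \tau_r 1_e$, each of cost $O(r+1)$. The vector $g^r = -\sum_{v \in \mathcal{I}_r} \sigma_v T_{\eta_r}(\Pi v) + \tilde{X}^r$ satisfies
\begin{equation}
\label{eq:increment}
\|\Pi z^r - \Pi z^{r+1} - g^r\|_\infty \leqslant \tau_r .
\end{equation}
By rules (b) and (c), each non-zero vector $-\sigma_v T_{\eta_r}(\Pi v) = -\sigma_v \eta_r T_1(\Pi v/\eta_r)$ is a piece of cost $c(v)+O(a(r+1))$. Its support has size at most $\|v\|_2^2/\eta_r^2 \leqslant \Lambda_r^{10}$.

Hence $g^r$ is a sum of $n_r$ pieces, possibly overlapping, each with support size at most $\Lambda_r^{10}$, and $\E n_r \leqslant 2\E|\mathcal{I}_r| \leqslant 10 \cdot 2^{-r}s$. By \eq{cost}, the total cost $L'$ of all these pieces, over all rounds, has expectation at most $2L+O(as)$. By Markov's inequality, we may fix an outcome such that, for an absolute constant $C \geqslant 1$,
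\begin{equation}
\label{eq:outcome}
\sum_{r \geqslant 0} 2^{r/2} \big(|\mathcal{F}_r|+n_r\big) \leqslant Cs \quad \mbox{ and } \quad L' \leqslant C(L+as).
\end{equation}
In particular, $\mathcal{F}_{r_\ast}$ is empty for some $r_\ast$, and $z^{r_\ast}=0$.

\textbf{Step 3: summing the rounds backwards.}
The pieces from late rounds may have very large supports, so we threshold after each addition. Let $h^{r_\ast}=0$, and $h^r = T_{4\tau_r}(h^{r+1}+g^r)$ for $r=r_\ast-1,\dots,0$. We claim that
\begin{equation}
\label{eq:backward}
\|h^r - \Pi z^r\|_\infty \leqslant 6\tau_r \quad \mbox{ and } \quad \supp h^r \subset \{|\Pi z^r| \geqslant 2\tau_r\}.
\end{equation}
This holds for $r=r_\ast$. If it holds for $r+1$, then \eq{increment} gives $\|h^{r+1}+g^r-\Pi z^r\|_\infty \leqslant 6\tau_{r+1}+\tau_r \leqslant 2\tau_r$, and both claims follow for $r$.

On the support of $h^r$, either $\Pi z$ or $\Pi(z^r-z)$ has magnitude at least $\tau_r$. By \eq{flat} and \eq{drift},
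$$
|\supp h^r| \leqslant \tau_r^{-2} \big(2^a s + \Lambda_r^2 s\big) \leqslant \Lambda_r^4 s .
$$

We now construct, by backward induction, a decomposition of $h^r$ with at most $\sum_{r' \geqslant r} n_{r'}$ pieces. By \eq{outcome}, this number is at most $s_r = C 2^{-r/2}s$. The pieces of $h^{r+1}$ and $g^r$ have support sizes which add up to at most $\Lambda_{r+1}^4 s + \Lambda_r^{10} n_r \leqslant \Lambda_r^{11}s_r$. Lemma~\ref{lemma:sum} thus decomposes $h^{r+1}+g^r$ at an additional cost $O(a(r+1))s_r$, and its construction does not increase the number of pieces. Since the supports are now disjoint, $T_{4\tau_r}$ acts on each piece separately, at an additional cost $O(r+1)s_r$.

The vector $h=h^0$ therefore has a decomposition with at most $Cs$ pieces and total cost at most
$$
L' + \sum_{r \geqslant 0} O(a(r+1))\, s_r = O(L+as).
$$
Its other properties are given by \eq{backward} for $r=0$.
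\end{proof}

\section{Proof of Proposition~\ref{prop:expansion}}

\begin{proof}
By homogeneity, we may assume that $\|y\|_\infty = 1$. Let $B \geqslant 2$ be a power of two, depending only on $p$, such that $B^{p/2} \geqslant 2C_0$. For $j \geqslant 0$, define
$$
y^j = B^j y, \qquad E_j = \{|y^j| \geqslant 1\}, \qquad K_j = \frac1D \sum_{e \in V} \min\big\{ |y^j_e|^2, |y^j_e|^{p/2} \big\}.
$$
The level sets $E_j$ are increasing, and
\begin{equation}
\label{eq:K}
K_{j+1} \geqslant 2C_0 K_j, \qquad |E_j| \leqslant \sum_{e \in V} \min\{1,|y^j_e|^2\} \leqslant DK_j .
\end{equation}

\textbf{Step 1: approximation on each level set.}
Let $C_1 = 49B^2$. We show that, for a constant $C_2$ depending only on $p$, there are vectors $h^j$ such that
\begin{equation}
\label{eq:level}
\begin{array}{l}
\|h^j-y^j\|_\infty \leqslant 7, \qquad \supp h^j \subset E_j, \\[.1cm]
h^j \mbox{ has a } (C_1K_j,\, C_2K_j\log_2 D)\mbox{-decomposition}.
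\end{array}
\end{equation}
We take $h^0=0$, and assume that $h^j$ has been constructed. The residual $\rho = y^{j+1} - \Pi(Bh^j) = B\,\Pi(y^j-h^j)$ lies in the range of $\Pi$, and
$$
\|\rho\|_2^2 \leqslant 49B^2 \sum_{e \in V} \min\{1,|y^j_e|^2\} \leqslant C_1 D K_j .
$$

We reduce its $\ell_\infty$-norm by the perceptron argument~\cite{novikoff}. If $|\rho_e|>1$ for some $e$, we subtract ${\rm sign}(\rho_e) D\, \Pi 1_e$ from $\rho$. The result stays in the range of $\Pi$, and the squared norm changes by $-2D|\rho_e| + D^2\Pi_{ee} \leqslant -D$. The procedure thus stops after at most $C_1K_j$ steps. We obtain a vector $z$, equal to $Bh^j$ plus at most $C_1K_j$ vectors of the form $\pm D 1_e$, such that
\begin{equation}
\label{eq:perceptron}
\|y^{j+1}-\Pi z\|_\infty \leqslant 1 \quad \mbox{ and } \quad \|y^{j+1}-\Pi z\|_2^2 \leqslant C_1DK_j .
\end{equation}

Let $s=2C_1K_j$. Each vector $\pm D1_e$ is a piece of cost at most $\log_2 D+2$. Thus $z$ is a sum of at most $s$ pieces, with total support size at most $|E_j|+C_1K_j \leqslant Ds$. By Lemma~\ref{lemma:sum}, it has an $(s,L)$-decomposition with $L = (C_2+C_p)K_j\log_2 D$, where $C_p$ does not depend on $C_2$.

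We now check the assumptions of Prop.~\ref{prop:projection}. Let $a$ be the smallest integer such that $2^{ap/2} \geqslant 9BD$, so that $3 \leqslant a \leqslant C_p \log_2 D$. On $E_j$, we have $1+|Bh^j_e| \leqslant 9B|y^j_e|$. The left-hand side of \eq{tail} is subadditive in $z$, and $\min\{1,u\} \leqslant u^{p/2}$ for $u \geqslant 0$. This left-hand side is therefore at most
$$
\big(9B\, 2^{-a(r+1)}\big)^{p/2} DK_j + 2D\, 2^{-a(r+1)} C_1K_j \leqslant 4^{-r}(1+C_1)K_j \leqslant 4^{-r}s .
$$
By \eq{K} and \eq{perceptron}, the left-hand side of \eq{flat} is at most $2B^2DK_j + 2C_1DK_j \leqslant 2Ds \leqslant 2^as$.

Let $h^{j+1}$ be the vector given by Prop.~\ref{prop:projection}. By \eq{perceptron}, it satisfies the first two conditions of \eq{level}. It has at most $2C_0C_1K_j \leqslant C_1K_{j+1}$ pieces. Their total cost is at most $C_0(C_2+C_p)K_j\log_2 D$, where again $C_p$ does not depend on $C_2$. Choosing $C_2$ larger than this constant makes the cost at most $C_2K_{j+1}\log_2 D$, which completes the induction.

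\textbf{Step 2: summing over level sets.}
For $j \geqslant 1$, let $\Delta^j = |h^j|^p - |Bh^{j-1}|^p$. Since $h^0=0$ and $B^{-j}h^j$ tends to $y$,
$$
|y|^p = \sum_{j \geqslant 1} B^{-pj} \Delta^j .
$$
The vector $\Delta^j$ is supported in $E_j$. It is the sum of the vectors $|v|^p$, for the pieces $v$ of $h^j$, and $-|Bv|^p$, for the pieces $v$ of $h^{j-1}$. These are at most $2C_1K_j$ pieces, with total support size at most $2DK_j$. By Lemma~\ref{lemma:sum}, $\Delta^j$ has a decomposition into pieces $(v_{jk},c_{jk})$ with $\sum_k c_{jk} \leqslant C_pK_j\log D$.

The supports in this decomposition are disjoint, so that $\sum_k \|v_{jk}\|_2^2 = \|\Delta^j\|_2^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\sum_{j,k} B^{-pj} \sqrt{c_{jk}}\, \|v_{jk}\|_2 \leqslant
\Big( C_p \log D \sum_{j} B^{-pj}K_j \Big)^{1/2} \Big( \sum_j B^{-pj} \|\Delta^j\|_2^2 \Big)^{1/2}.
\end{equation}
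For the first factor, summing geometric series (with $0<p<2$) gives
$$
\sum_j B^{-pj}K_j = \frac1D \sum_{e \in \supp y} |y_e|^p \sum_j \min\big\{ |y^j_e|^{2-p}, |y^j_e|^{-p/2} \big\} \leqslant \frac{C_p}{D} \|y\|_p^p .
$$

For the second factor, let $e \in E_j$. Both $|h^j_e|$ and $|Bh^{j-1}_e|$ are within $7B$ of $|y^j_e|$. It follows that $|\Delta^j_e| \leqslant C_p|y^j_e|^{p-1}$. Indeed, this is the mean value theorem if $|y^j_e| \geqslant 14B$, and otherwise $|\Delta^j_e| \leqslant (21B)^p$ while $|y^j_e| \in [1,14B]$. Hence
$$
\sum_j B^{-pj}\|\Delta^j\|_2^2 \leqslant C_p \sum_{e \in \supp y} |y_e|^p \sum_{j:\ |y^j_e| \geqslant 1} |y^j_e|^{p-2} \leqslant C_p \|y\|_p^p .
$$
Substituting both bounds in \eq{cs} proves the proposition, with coefficients $\theta_{jk}=B^{-pj}$. It also shows that the expansion converges absolutely.
\end{proof}

\section{Proof of Proposition~\ref{prop:split}}

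\begin{proof}
Given $d_1,\dots,d_m$, let $M = \tilde{A}^\top \tilde{A} = \sum_i d_i^{1-2/p} a_ia_i^\top$. Its range does not depend on the $d_i$, and we invert $M$ on this range. Each copy of row $i$ has diagonal entry $\pi_i = d_i^{-2/p} a_i^\top M^{-1}a_i$ in $\Pi$, and $\sum_i d_i\pi_i = {\rm rank}(A) \leqslant n$.

Start from $d_i=1$ for all $i$, and double $d_i$ as long as there is an $i$ with $\pi_i > 1/D$. Since $p<2$, each doubling decreases $M$ in the semidefinite order, and so does not decrease any of the numbers $a_k^\top M^{-1}a_k$. Thus, once a row $i$ has been doubled, it satisfies $\pi_i > 2^{-2/p}/D$ at all later times. The doubled rows therefore always have $\sum d_i \leqslant 2^{2/p}Dn \leqslant 2^{2/p}m$, so that $N \leqslant \kappa m$ throughout. Each step increases $N$, so there are at most $\kappa m$ steps.
\end{proof}

\section{Proof of Proposition~\ref{prop:pass}}

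\begin{proof}
Let $\omega = 256 \exp(-\lambda^2/2)$, and choose $\lambda$ so that $\omega \leqslant \min\{1/2, \beta/(16\kappa)\}$. The polyhedron $\mathcal{K}$ is symmetric, contains a neighborhood of zero, and is bounded because singletons are pieces.

There are at most $256^cN$ pieces of cost $c$, and each defines a slab of Gaussian measure at least $1-2\exp(-\lambda^2c/2)$. We use the inequality for slabs from \mysec{review}, together with $1-u \geqslant \exp(-2u)$ for $u \in [0,1/2]$ and $N \leqslant 2\kappa|I|$. This gives
$$
\gamma_{|I|}(\mathcal{K}) \geqslant \exp\Big( -4N \sum_{c \geqslant 1} \omega^c \Big) \geqslant \exp(-8N\omega) \geqslant \exp(-\beta|I|).
$$
By Rothvoss's theorem, with probability at least $1/2$, $\xi$ has at least $\alpha|I| \geqslant \alpha m/2$ components in $\{-1,1\}$. At least half of them have the same sign, which proves the first claim.

The set of pieces does not depend on the Gaussian vector. By \eq{subgaussian}, the probability that some piece of cost $c>c_\ast$ has $|\xi^\top \bar{v}| > \lambda\sqrt{c}\,\|\bar{v}\|_2$ is at most $2N\sum_{c>c_\ast}\omega^c \leqslant 2N2^{-c_\ast} \leqslant \delta$. Outside this event, since $\xi \in \mathcal{K}$, \emph{every} piece satisfies $|\xi^\top \bar{v}| \leqslant \lambda\sqrt{2\kappa c}\,\|v\|_2$. For any $x \in \rb^n$, Prop.~\ref{prop:expansion} applied to $y=\tilde{A}x$ then gives
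$$
\Big| \sum_{i \in I} \xi_i |a_i^\top x|^p \Big| = \Big| \sum_k \theta_k\, \xi^\top \bar{v}_k \Big|
\leqslant \lambda\sqrt{2\kappa} \sum_k \theta_k\sqrt{c_k}\,\|v_k\|_2 \leqslant C_p\sqrt{\frac{\log D}{D}}\, \|Ax\|_p^p .
$$
Since $m/(2n) < D \leqslant m/n$, the second claim follows.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}
\label{app:theorem}

\begin{proof}
Let $t_\ast = C_\ast \varepsilon^{-2}\log(2/\varepsilon)$, where $C_\ast$ is a large constant depending only on $p$. If $m \leqslant t_\ast n$, we keep all the rows. Otherwise, we perform passes until at most $t_\ast n$ rows remain, with a limit of $J=O(\log(m/\delta))$ passes. Each pass is run with parameter $\delta/(2J)$. The total running time is polynomial.

Conditionally on the past, each pass is accepted with probability at least $1/2$, and it then multiplies the number of rows by at most $1-\alpha/4$. Only $O(\log m)$ accepted passes are needed. By a binomial tail bound, the target size is reached with probability at least $1-\delta/2$ if the constant in $J$ is large enough. By the union bound, with probability at least $1-\delta/2$, every pass satisfies the error bound of Prop.~\ref{prop:pass}.

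Assume that both events hold, and number the accepted passes backwards, starting from $k=0$. Pass $k$ starts with at least $(1-\alpha/4)^{-k}t_\ast n$ rows. Since $t \mapsto (\log t)/t$ is decreasing for $t \geqslant 3$, the errors $\varepsilon_k$ of the accepted passes satisfy
$$
\sum_k \varepsilon_k \leqslant C_p \sum_{k \geqslant 0} \Big( \frac{k+\log t_\ast}{t_\ast}\, (1-\alpha/4)^k \Big)^{1/2} \leqslant C_p\sqrt{\frac{\log t_\ast}{t_\ast}} \leqslant \frac{\varepsilon}{4}
$$
for $C_\ast$ large enough. Thus $\prod_k(1-\varepsilon_k) \geqslant 1-\varepsilon$ and $\prod_k(1+\varepsilon_k) \leqslant 1+\varepsilon$. The products of the weights over the accepted passes form the desired sparsifier.
\end{proof}

\textbf{Bit complexity for $p=1$.}
For rational data, $\Pi$ is rational. A piece of cost $c$ is obtained by at most $c$ applications of the rules, so all listed pieces have polynomial bit length. We replace each right-hand side in the definition of $\mathcal{K}$ by a rational upper bound at most twice as large, which only affects constants.

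We may assume $\varepsilon \geqslant m^{-1/2}$, where $m$ is the initial number of rows, since otherwise all rows are kept. We replace the Gaussian vector by a rational vector within distance $m^{-2}$, and compute its projection exactly in polynomial time~\cite{ktk}. This moves $\xi$ by at most $m^{-2}$. We then round to $\pm 1$ the components within $m^{-2}$ of these values, and round the other components to $O(\log m)$ bits. No component of the ideal vector $\xi$ in $\{-1,1\}$ is lost, and each $\varepsilon_k$ increases by $O(m^{-2})$. For $C_\ast$ large enough, the errors still add up to at most $\varepsilon/2$, which is sufficient. Bit lengths grow by $O(\log m)$ per pass, so the whole algorithm runs in polynomial time.

\end{document}
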